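\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
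\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Discerning Temporal Difference Learning, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discerning temporal difference learning, DTD($\lambda$), weights both the eligibility trace and the TD error by an emphasis function. The main theorem of \citet{ma} asserts convergence for every emphasis in a class $\Xi$. That statement cannot be proved as printed: for every $\lambda\in[0,1]$ we give a divergent instance that meets all its hypotheses. The fault is a missing normalization. We prove the theorem, with its original constants and for both fixed and adaptive emphasis, when the root mean square of the emphasis is at least one. No smaller threshold works. The proof consists of a commutator estimate, an averaging identity and a change of variables. It needs no forward view, contraction mapping, independence assumption or stochastic approximation theorem. For fixed emphasis, the argument also covers every other instance in which the original conclusion is true.
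\end{abstract}

\section{Introduction}
Predicting returns from a stream of experience is a basic task in reinforcement learning. TD($\lambda$) \citep{sutton} does so online, and it converges under on-policy sampling with linear features \citep{tvr}. When some states matter more than others, it is natural to weight the updates, although weighting can destroy stability \citep{chelu}. DTD($\lambda$) \citep{ma} is a weighted method that comes with a convergence theorem for an explicit class $\Xi$ of emphasis functions.

The route to that theorem is long. A weighted return is turned into an operator by means of an independence assumption. The operator is argued to be a contraction, composed with a projection, and related to the mean update. A general theorem on stochastic approximation with Markov noise then passes from the mean update to the algorithm.

In this paper, we work directly with the update. One inequality shows that its mean matrix is negative definite. One calculation both identifies the mean and shows that the fluctuations around it form a convergent series. Adding the tails of this series to the iterates removes the noise. The only probabilistic limit theorem we use is the convergence of $L^2$-bounded martingales.

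We do not prove the printed statement verbatim, because it is false (Proposition~\ref{prop:all}). We prove it under one added normalization (Corollary~\ref{cor:xi}), whose threshold cannot be lowered (Proposition~\ref{prop:two}), and we drop its independence and aperiodicity assumptions. The underlying Theorem~\ref{thm:main} needs no normalization. For fixed emphasis, its hypothesis is necessary as well as sufficient (Proposition~\ref{prop:converse}).

\section{Preliminaries}
\subsection{Notation}
For positive definite $\bQ$, we write $\|x\|_{\bQ}=(x^\top\bQ x)^{1/2}$ and use the same symbol for the induced matrix norm. A norm without a subscript is Euclidean, and $\bone$ is the vector of ones. A square matrix $\bA$ is \emph{negative definite} if $x^\top\bA x<0$ for all real $x\neq0$. It is \emph{Hurwitz} if all its eigenvalues have negative real part. Negative definite matrices are Hurwitz, and Hurwitz matrices are invertible.

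\subsection{Problem Setting}
A fixed policy in a finite MDP generates a Markov chain $S_t$ with transition matrix $\bP$ and an arbitrary initial distribution. Let $\mathcal H_t$ be the history up to $S_t$. The rewards are bounded, with $\E[R_{t+1}\mid\mathcal H_t]=\br(S_t)$. We fix $\gamma\in[0,1)$ and $\lambda\in[0,1]$, and approximate values by $\bPhi\bt$, where $\bPhi$ has rows $\phi(s)^\top$. The following assumptions hold throughout.

\begin{assumption}\label{a:chain}
$\bP$ is irreducible.
\end{assumption}
\begin{assumption}\label{a:rank}
$\bPhi$ has full column rank.
\end{assumption}
\begin{assumption}\label{a:rate}
The deterministic learning rates satisfy $\alpha_t\ge\alpha_{t+1}>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Let $\bd$ be the stationary distribution and $\bD=\operatorname{diag}(\bd)$. Jensen's inequality and stationarity give the first bound below, and the geometric series gives the second:
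\begin{equation}\label{eq:jensen}
\|\bP\|_{\bD}\le1,\qquad \|(\bI-\gamma\lambda\bP)^{-1}\|_{\bD}\le\frac1{1-\gamma\lambda}.
\end{equation}

\section{Discerning Temporal Difference Learning}
Let $f_t$ be the positive function on states that serves as the emphasis at time $t$. Starting from $\be_{-1}=0$ and any $\bt_0$, DTD($\lambda$) computes
\begin{equation}\label{eq:dtd}
\begin{aligned}
\delta_t&=R_{t+1}+(\gamma\phi(S_{t+1})-\phi(S_t))^\top\bt_t,\\
\be_t&=\gamma\lambda\be_{t-1}+f_t(S_t)\phi(S_t),\\
\bt_{t+1}&=\bt_t+\alpha_t\be_tf_t(S_t)\delta_t .
\end{aligned}
\end{equation}
The emphasis is either \emph{fixed}, meaning $f_t\equiv f$, or \emph{adaptive}, meaning that $f_t$ is determined by $\bt_t$. The next assumption is made by \citet[Lemma 1]{ma} in order to define the fixed point.

\begin{assumption}\label{a:limit}
The limit $f=\lim_tf_t$ exists almost surely.
\end{assumption}

We allow this limit to depend on the run. With $\bF=\operatorname{diag}(f)$ and $\bL=\bF\bD\bF$, define
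\begin{equation}\label{eq:Ab}
\bA=\bPhi^\top\bF\bD(\bI-\gamma\lambda\bP)^{-1}\bF(\gamma\bP-\bI)\bPhi,\qquad
\bb=\bPhi^\top\bF\bD(\bI-\gamma\lambda\bP)^{-1}\bF\br .
\end{equation}
For positive $f$, put
\begin{equation}\label{eq:q}
q(f)=\frac{\gamma}{1-\gamma\lambda}\cdot\frac{\max f}{\min f}\cdot\|\bI-\lambda\bP\|_{\bL}.
\end{equation}
Since $\|\bF\|_{\bL}=\max f$ and $\sigma_{\min}(\bF)=\min f$, the two conditions that define $\Xi$ \citep[Theorem 1]{ma} can be rearranged as follows.
\begin{enumerate}[label=\roman*)]
\item A fixed emphasis belongs to $\Xi$ if $q(f)\|\bone\|_{\bL}<1$.
\item An adaptive emphasis in $\Xi$ is $\kappa/2$-Lipschitz as a function of $\bPhi\bt$, with $\kappa$ in a prescribed interval. It also obeys a stricter inequality throughout the parameter space, which along the iterates reads
\begin{equation}\label{eq:ii}
q(f_t)\|\bone\|_{\bL_t}<\frac{\max f_t}{\max f_t+\eta},\qquad
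\eta=\frac{(1-\gamma\lambda)r_{\max}\kappa}{\gamma(1-\lambda)(1-\gamma)}.
\end{equation}
Here $\bL_t$ is formed from $f_t$, and $r_{\max}$ is the reward bound. The original condition divides by $\gamma$, $1-\lambda$ and $r_{\max}$, so all three are positive in this case.
\end{enumerate}

Theorem 2 of \citet{ma} asserts that, for every emphasis in $\Xi$, the iterates converge to the unique solution of $\bA\bt+\bb=0$. It has two further hypotheses. One is aperiodicity. The other concerns the $n$-step return $G_t^{(n)}=\sum_{k=1}^n\gamma^{k-1}R_{t+k}+\gamma^n\phi(S_{t+n})^\top\bt$:
\begin{equation}\label{eq:indep}
f(S_{t+n-1})-\lambda f(S_{t+n})\ \text{ and }\ G_t^{(n)}\ \text{ are independent for each } n\ge1 .
\end{equation}
Our proof uses neither hypothesis, and our counterexamples satisfy both.

\begin{remark}\label{rm:scale}
Replacing $f$ by $cf$ has the same effect on the iterates as replacing $\alpha_t$ by $c^2\alpha_t$. It leaves $q(f)$ unchanged, but multiplies the root mean square $\|\bone\|_{\bL}=(\E_{\bd}f^2)^{1/2}$ by $c$. So every positive $f$ enters $\Xi$ once it is scaled down. This is why a normalization is needed.
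\end{remark}

\section{Theoretical Analysis}
This section contains the whole convergence proof. We begin with the mean matrix.

\begin{lemma}\label{lm:neg}
If $f$ is positive, then $\bt^\top\bA\bt\le-(1-q(f))\|\bPhi\bt\|_{\bL}^2$ for all $\bt$. In particular, $\bA$ is negative definite when $q(f)<1$.
\end{lemma}
\begin{proof}
Write $v=\bPhi\bt$, $m=\min f$, $M=\max f$, $N=\|\bI-\lambda\bP\|_{\bL}$ and $\bC=\bF\bP-\lambda\bP\bF$. Substitute $\bF(\gamma\bP-\bI)=\gamma\bC-(\bI-\gamma\lambda\bP)\bF$ into Eq.~\eqref{eq:Ab}. As $\|\bF v\|_{\bD}=\|v\|_{\bL}$, Cauchy--Schwarz and Eq.~\eqref{eq:jensen} give
\[
\bt^\top\bA\bt\le-\|v\|_{\bL}^2+\frac{\gamma}{1-\gamma\lambda}\|v\|_{\bL}\|\bC v\|_{\bD}.
\]
It remains to show that $\|\bC v\|_{\bD}\le(M/m)N\|v\|_{\bL}$. A commutator is unchanged when its factors are shifted by multiples of $\bI$, so
\[
\bC=(1-\lambda)\bP\bF+\bH\bB-\bB\bH,\qquad \bH=\bF-\tfrac{M+m}2\bI,\quad \bB=\bP-\lambda\bI .
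\]
The diagonal matrix $\bH$ has norm $(M-m)/2$ in both $\|\cdot\|_{\bD}$ and $\|\cdot\|_{\bL}$. For any $w$, expanding the squares yields
\begin{equation}\label{eq:mobius}
\|(\bI-\lambda\bP)w\|_{\bD}^2-\|\bB w\|_{\bD}^2=(1-\lambda^2)\bigl(\|w\|_{\bD}^2-\|\bP w\|_{\bD}^2\bigr)\ge0 .
\end{equation}
Since $m\|\cdot\|_{\bD}\le\|\cdot\|_{\bL}$ on vectors, it follows that $\|\bB w\|_{\bD}\le(N/m)\|w\|_{\bL}$. Therefore
\[
\|\bC v\|_{\bD}\le\Bigl(1-\lambda+\frac{M-m}{m}N\Bigr)\|v\|_{\bL}\le\frac MmN\|v\|_{\bL},
\]
where $1-\lambda\le N$ because $(\bI-\lambda\bP)\bone=(1-\lambda)\bone$.
\end{proof}

Next, we separate the trajectory from the emphasis. Let $x_t$ be the indicator vector of $S_t$, and let $z_t=\gamma\lambda z_{t-1}+x_t$ with $z_{-1}=0$. Both sequences are bounded. Define
\[
\bA_t=\bPhi^\top\bF z_tf(S_t)(\gamma x_{t+1}-x_t)^\top\bPhi,\qquad
\bb_t=\bPhi^\top\bF z_tf(S_t)R_{t+1}.
\]
By Assumption~\ref{a:limit},
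\[
\be_t-\bPhi^\top\bF z_t=\sum_{k\le t}(\gamma\lambda)^{t-k}\bigl(f_k(S_k)-f(S_k)\bigr)\phi(S_k)\to0 .
\]
Since $\delta_t=O(1+\|\bt_t\|)$, along almost every run Eq.~\eqref{eq:dtd} takes the form
\begin{equation}\label{eq:linear}
\bt_{t+1}=\bt_t+\alpha_t(\bA_t\bt_t+\bb_t)+o(\alpha_t)(1+\|\bt_t\|).
\end{equation}
The last term is zero for fixed emphasis.

Write $X_t\sim Y_t$ if the series $\sum_t\alpha_t(X_t-Y_t)$ converges almost surely. This equivalence relation respects sums and linear maps that do not depend on $t$. The maps may be random, because convergence is checked run by run.

\begin{lemma}\label{lm:avg}
$\bA_t\sim\bA$ and $\bb_t\sim\bb$.
\end{lemma}
\begin{proof}
If $X_t$ is $\mathcal H_t$-measurable and bounded by a constant, then
\begin{equation}\label{eq:rule}
X_t\sim X_{t+1}\sim\E[X_{t+1}\mid\mathcal H_t].
\end{equation}
The first relation is Dirichlet's test: $\alpha_t$ decreases to zero, and the partial sums of $X_{t+1}-X_t$ are bounded. For the second, the partial sums of the series form a martingale, which is bounded in $L^2$ because $\sum_t\alpha_t^2<\infty$.

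Applied to $x_t$, Eq.~\eqref{eq:rule} gives $(\bI-\bP^\top)(x_t-\bd)\sim0$. By irreducibility, $\bI-\bP^\top$ is invertible on the vectors whose entries sum to zero. Hence $x_t\sim\bd$ and $x_tx_t^\top=\operatorname{diag}(x_t)\sim\bD$. Using Eq.~\eqref{eq:rule} again,
\[
z_tx_t^\top\sim z_{t+1}x_{t+1}^\top=\gamma\lambda z_tx_{t+1}^\top+x_{t+1}x_{t+1}^\top\sim\gamma\lambda z_tx_t^\top\bP+\bD,
\]
and so
\begin{equation}\label{eq:trace}
z_tx_t^\top\sim\bD(\bI-\gamma\lambda\bP)^{-1}.
\end{equation}
Finally, apply the second relation of Eq.~\eqref{eq:rule} to $z_tx_t(s)(\gamma x_{t+1}-x_t)^\top$ and to $z_tx_t(s)R_{t+1}$, for each state $s$. Summing with weights $f(s)$ gives
\[
\bA_t\sim\bPhi^\top\bF z_tx_t^\top\bF(\gamma\bP-\bI)\bPhi,\qquad
\bb_t\sim\bPhi^\top\bF z_tx_t^\top\bF\br .
\]
Substituting Eq.~\eqref{eq:trace} finishes the proof.
\end{proof}

These two lemmas are all that the convergence theorem requires.

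\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:chain}--\ref{a:limit}, on almost every run for which $\bA$ is Hurwitz, DTD($\lambda$) converges to the unique solution $\bt^\star$ of $\bA\bt^\star+\bb=0$. In particular, this holds when $f$ is positive and $q(f)<1$.
\end{theorem}
\begin{proof}
Fix such a run on which Eq.~\eqref{eq:linear} holds and the two series of Lemma~\ref{lm:avg} converge. The tails
\[
\bU_t=\sum_{k\ge t}\alpha_k(\bA_k-\bA),\qquad u_t=\sum_{k\ge t}\alpha_k(\bA_k\bt^\star+\bb_k)
\]
exist and tend to zero. Put $\xi_t=\bt_t-\bt^\star$ and $y_t=(\bI+\bU_t)\xi_t+u_t$. By Eq.~\eqref{eq:linear} and the boundedness of $\bA_t$ and $\bb_t$,
\begin{align*}
y_{t+1}-y_t&=(\bI+\bU_{t+1})(\xi_{t+1}-\xi_t)-\alpha_t(\bA_t-\bA)\xi_t-\alpha_t(\bA_t\bt^\star+\bb_t)\\
&=\alpha_t\bA\xi_t+o(\alpha_t)(1+\|\xi_t\|).
\end{align*}
Since $y_t-\xi_t=o(1)(1+\|\xi_t\|)$, we may replace $\xi_t$ by $y_t$ on the right:
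\[
y_{t+1}=(\bI+\alpha_t\bA)y_t+o(\alpha_t)(1+\|y_t\|).
\]
Choose a symmetric positive definite $\bQ$ such that $\bQ\bA$ is negative definite. If $q(f)<1$, Lemma~\ref{lm:neg} allows $\bQ=\bI$. For any Hurwitz $\bA$, take $\bQ=\int_0^\infty e^{s\bA^\top}e^{s\bA}\,ds$, which satisfies $\bA^\top\bQ+\bQ\bA=-\bI$. Expanding $\|y+\alpha\bA y\|_{\bQ}^2$ shows that $\|\bI+\alpha\bA\|_{\bQ}\le1-2c\alpha$ for some $c>0$ and all small $\alpha>0$. So for each $\epsilon>0$ and all large $t$,
\[
\|y_{t+1}\|_{\bQ}-\epsilon\le(1-c\alpha_t)\bigl(\|y_t\|_{\bQ}-\epsilon\bigr).
\]
As $\sum_t\alpha_t=\infty$, this gives $\limsup_t\|y_t\|_{\bQ}\le\epsilon$. Hence $y_t\to0$, and therefore $\xi_t\to0$.
\end{proof}

\begin{corollary}[Ma's theorem, corrected]\label{cor:xi}
For every fixed or adaptive emphasis in $\Xi$ with $\|\bone\|_{\bL}\ge1$, the matrix $\bA$ is negative definite and DTD($\lambda$) converges almost surely to the unique solution of $\bA\bt^\star+\bb=0$.
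\end{corollary}
\begin{proof}
We check that $f$ is positive and $q(f)<1$. This is immediate in case i). It is also immediate in case ii) with $\kappa=0$, where the emphasis is fixed. Otherwise $\eta>0$, and Eq.~\eqref{eq:ii} gives $\limsup_tq(f_t)<1$. Now $q(f_t)\ge\gamma(1-\lambda)\max f_t/\min f_t$, and $\max f\ge\|\bone\|_{\bL}\ge1$. So $\min f>0$, and $q(f)<1$ by continuity.
\end{proof}

\section{Counterexamples}
We now show that the normalization cannot be omitted. Both examples have a fixed emphasis, zero rewards, one feature, $S_0$ drawn from $\bd$, and a scalar $\bA>0$. Any such instance diverges. Indeed, take $\bt_0=1$ and $\alpha_0$ so small that $|\alpha_t\bA_t|\le1/2$ always. Then $\bt_{t+1}=(1+\alpha_t\bA_t)\bt_t$, and by Lemma~\ref{lm:avg}, almost surely,
\[
\log\bt_t\ge\sum_{k<t}\bigl(\alpha_k\bA_k-\alpha_k^2\bA_k^2\bigr)=\bA\sum_{k<t}\alpha_k+O(1)\to\infty .
\]
We call an instance \emph{admissible} if it meets every hypothesis of Theorem 2 of \citet{ma}. We require Eq.~\eqref{eq:indep} for every $\bt$, both unconditionally and conditionally on $S_t$, so the examples apply under either reading.

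\subsection{The Threshold Is Sharp}
\begin{proposition}\label{prop:two}
For every $c\in(0,1)$, there is an admissible instance with $\|\bone\|_{\bL}=c$ on which DTD($0$) diverges almost surely.
\end{proposition}
\begin{proof}
Choose $\rho\in(1,1/c)$ and $\gamma\in(4\rho/(1+\rho)^2,1)$. Take two states with all transition probabilities equal to $1/2$. Let $\phi=(1,\rho)$ and $f=a(\rho,1)$, where $a>0$ makes $\|\bone\|_{\bL}=c$. The states are i.i.d., so $f(S_{t+n-1})$ is independent of $G_t^{(n)}=\gamma^n\phi(S_{t+n})\bt$ under both readings. Moreover, $q(f)\|\bone\|_{\bL}=\gamma\rho c<1$, so $f\in\Xi$. However,
\[
\bA=\frac{a^2}2\Bigl[\rho^2\Bigl(\gamma\frac{1+\rho}2-1\Bigr)+\rho\Bigl(\gamma\frac{1+\rho}2-\rho\Bigr)\Bigr]
=\frac{a^2\rho}4\bigl[\gamma(1+\rho)^2-4\rho\bigr]>0 .\qedhere
\]
\end{proof}

For example, $\gamma=0.9$, $\phi=(1,2)$ and $f=(1/2,1/4)$ give $q(f)\|\bone\|_{\bL}\approx0.71$ and $\bA=1/320$. This also locates the failure in the original route. At $\lambda=0$ with zero rewards, its operator is $v\mapsto\gamma\bP v$. The inequality $\bA=\bPhi^\top\bL(\gamma\bP-\bI)\bPhi>0$ forces $\|\gamma\bP\|_{\bL}>1$, so the operator is not a contraction in the norm used for the projection.

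\subsection{Divergence for Every Trace Parameter}
\begin{proposition}\label{prop:all}
For every $\lambda\in[0,1]$, there is an admissible instance on which DTD($\lambda$) diverges almost surely.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:two}, we may assume $\lambda>0$. A state $(i,\sigma)$ consists of a phase $i\in\{0,1,2,3\}$ and a sign $\sigma=\pm1$, and its feature is its sign. For each $\sigma$, the moves
\[
(0,\sigma)\to(1,\sigma)\to(2,-\sigma)\to(3,\sigma)
\]
are deterministic. From phase 3, the next state is drawn uniformly from $\{0,3\}\times\{\pm1\}$. This chain is irreducible and aperiodic, and phases $0$, $1$ and $2$ each have stationary probability $1/5$. Let $f$ take the values $1,\epsilon,h,\epsilon$ in the four phases, where $h=\lambda^2/2$.

Given $S_t=(i,\sigma)$, the sign $\phi(S_{t+n})$ is constant if $n\le3-i$. Otherwise it is a fair sign independent of all phases. Without conditioning, it is always a fair sign independent of all phases. Since $f$ depends only on the phase, Eq.~\eqref{eq:indep} holds under both readings.

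Expanding Eq.~\eqref{eq:Ab} gives
\[
\bA=\sum_{k\ge0}(\gamma\lambda)^k\,\E\bigl[f(S_0)\phi(S_0)f(S_k)\bigl(\gamma\phi(S_{k+1})-\phi(S_k)\bigr)\bigr].
\]
Paths on which the sign has been redrawn by time $k$ contribute zero by symmetry. At $\epsilon=0$, the remaining terms start in phase 0 with $k\in\{0,2\}$, or in phase 2 with $k=0$. They give
\[
5\bA=(\gamma-1)+(1+\gamma)\gamma^2\lambda^2h-(1+\gamma)h^2,
\]
which tends to $\lambda^4/2$ as $\gamma\uparrow1$. Fix $\gamma<1$ for which this is positive, and then $\epsilon>0$ so small that $\bA$ stays positive. Finally, scale $f$ down until it lies in $\Xi$ (Remark~\ref{rm:scale}). Scaling preserves Eq.~\eqref{eq:indep} and the sign of $\bA$.
\end{proof}

\section{Discussions on the Scope}
Some emphases in $\Xi$ with $\|\bone\|_{\bL}<1$ do lead to convergence. For fixed emphasis, Theorem~\ref{thm:main} already includes every instance in which the original conclusion holds.

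\begin{proposition}\label{prop:converse}
Let the emphasis be fixed. Suppose that DTD($\lambda$) converges almost surely to the same point for every $\bt_0$ and every learning rate satisfying Assumption~\ref{a:rate}. Then $\bA$ is Hurwitz.
\end{proposition}

The proof is in the Appendix, and nothing above depends on it.

For adaptive emphasis, the existence of $\lim_tf_t$ is a hypothesis here, as it is in \citet{ma}. Uniqueness refers to the linear system built from that limit. We do not claim that different runs have the same limiting emphasis.

\section{Related Work}
The algorithm, the class $\Xi$ and the formulas for $\bA$ and $\bb$ are due to \citet{ma}. The version we consulted does not include its appendix, so our comparison is with the argument laid out in its main text. We know of no other proof or correction of its theorem. That argument follows \citet{tvr}, who combine Eq.~\eqref{eq:jensen} with the stochastic approximation theory of \citet{bmp}. \citet{liu} give a more recent general convergence theorem for Markov noise. Such theorems could replace the probabilistic part of our proof for fixed emphasis, but their own proofs are much longer, and they leave the stability of $\bA$ to be established.

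Divergence under reweighting is well known. Proposition~\ref{prop:two} adapts the example of \citet{tvr} for sampling away from the stationary distribution, and \citet{chelu} show that on-policy weighting can cause the same behavior. Our examples add that divergence is compatible with all the hypotheses of Ma's theorem, for every $\lambda$, and that the threshold for the normalization is exactly one.

Our tools are also classical. Deducing the convergence of a linear recursion, path by path, from averages of its coefficients is the approach of \citet{kouritzin}, \citet{tadic} and \citet{ks}. Absorbing noise tails into the iterate is the perturbed state method \citep{ky}. The use of Eq.~\eqref{eq:rule} is a finite-dimensional form of the Poisson equation decomposition into a martingale and a telescoping sum \citep{bmp}. Eq.~\eqref{eq:mobius} is the standard identity for M\"obius transforms of a contraction \citep{nf}, and centering $\bF$ is the easy half of the commutator norm formula of \citet{stampfli}. The Appendix uses the asymptotic integration idea of \citet{levinson}. Our contribution is to combine these into Lemma~\ref{lm:neg}, which recovers Ma's constant without independence, and a direct proof that treats fixed and adaptive emphasis together.

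\section{Conclusions}
We gave an elementary convergence proof for DTD($\lambda$) that works with the online update alone. The published theorem is false without a normalization. It holds with its original constants once $\|\bone\|_{\bL}\ge1$, and it then needs neither independence nor aperiodicity. Shrinking the emphasis only shrinks the learning rate, so the sufficient condition to check in practice is the scale-free inequality $q(f)<1$.

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:converse}}
For fixed emphasis, $\bA_t$ does not depend on the learning rate. Let $L>0$ be a constant bounding $\|\bA\|$ and every $\|\bA_t\|$, and choose $\alpha_t=1/(15L(t+1))$. Lemma~\ref{lm:avg}, applied with the learning rate $(t+1)^{-3/4}$, shows that $\sum_t(t+1)^{-3/4}(\bA_t-\bA)$ converges almost surely. Abel summation then gives
\[
\bU_t=\sum_{k\ge t}\alpha_k(\bA_k-\bA)=O(t^{-1/4}).
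\]

Define invertible matrices by $\bY_0=\bPsi_0=\bI$ and
\[
\bY_{t+1}=(\bI+\alpha_t\bA_t)\bY_t,\qquad \bPsi_{t+1}=(\bI+\alpha_t\bA)\bPsi_t .
\]
Two runs on the same trajectory differ by $\bY_t(\bt_0-\bt_0')$, so the hypothesis gives $\bY_t\to0$ almost surely. Also, $\|\bI+\alpha_t\bA\|\le e^{L\alpha_t}$ and $\|(\bI+\alpha_t\bA)^{-1}\|\le e^{2L\alpha_t}$, so $\|\bPsi_{t+1}^{-1}\|\,\|\bPsi_t\|=O(t^{1/5})$.

Put $\bW_t=\bPsi_t^{-1}(\bI+\bU_t)\bY_t$, which is invertible for large $t$. In the identity
\[
(\bI+\bU_{t+1})(\bI+\alpha_t\bA_t)=(\bI+\alpha_t\bA)(\bI+\bU_t)+\alpha_t(\bU_{t+1}\bA_t-\bA\bU_t),
\]
the last term is $O(t^{-5/4})$. Hence $\bW_{t+1}=(\bI+O(t^{-21/20}))\bW_t$ for large $t$. These errors are summable, so $\bW_t^{-1}$ stays bounded, and
\[
\bPsi_t=(\bI+\bU_t)\bY_t\bW_t^{-1}\to0 .
\]
If $\bA$ had an eigenvalue $\mu$ with nonnegative real part, then $\bPsi_t$ would have the eigenvalue $\prod_{k<t}(1+\alpha_k\mu)$, whose modulus is at least one. This contradicts $\bPsi_t\to0$, so $\bA$ is Hurwitz. \qed

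\end{document}
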